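# The Information Gradient Policy Is Asymptotically Optimal for Ranking and Selection with Known or Unknown Variances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the information gradient (IG) policy for Bayesian ranking and selection, which always takes the sample that is most informative about the best alternative. Delshad and Khademi proposed it as a one-step approximation to an entropy-minimizing dynamic program and proved that it is consistent under independent beliefs. We prove that IG solves this dynamic program to first order. With a budget of $N$ samples, its expected entropy and its probability of incorrect selection are asymptotic to explicit multiples of $N^{-1/2}$. When the prior has a mean, its expected opportunity cost is asymptotic to an explicit multiple of $N^{-1}$. No policy improves any of the three constants, even if it is told the budget and the sampling variances. The result holds for correlated normal beliefs with known variances and for independent normal-gamma beliefs with unknown variances. We also extend consistency to correlated beliefs, to all positive shape parameters, and to every fixed value of the true parameters.

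**KEYWORDS**

Ranking and Selection; Information Gradient; Entropy; Asymptotic Optimality; Unknown Variances.

## 1. Introduction

### 1.1. Ranking and Selection

In ranking and selection (R&S), a decision maker (DM) divides $N$ noisy samples among finitely many alternatives and then recommends one of them. The usual performance measures are the probability of correct selection (PCS) and the expected opportunity cost (EOC). For either measure, the optimal Bayesian policy solves a dynamic program that is too large to compute. One-step policies such as the knowledge gradient (Frazier et al. 2008) are used instead.

Delshad and Khademi (2020) considered a third measure, the posterior Shannon entropy of the best alternative, and called the corresponding one-step policy the information gradient (IG). Building on Frazier and Powell (2011), their Theorems 3.3 and 3.4 show that IG is consistent under independent beliefs. The first theorem treats known variances. The second treats normal-gamma priors whose shape parameters exceed $1/2$.

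### 1.2. Motivation behind a First-Order Analysis of IG

Equal allocation is also consistent, so consistency gives no reason to prefer IG. It also leaves open how much the DM loses by looking only one step ahead, and by optimizing entropy in place of PCS or EOC. We show that both losses vanish to first order.

Our contributions are the following. (1) We find the exact leading terms of the expected entropy, $1-\mathrm{PCS}$, and EOC under IG. (2) We prove matching lower bounds for all policies. Thus one stationary policy is asymptotically optimal for all three measures, and not knowing the variances costs it nothing to first order. (3) We show that the threshold $1/2$ on the shape parameters is exactly the condition for an EOC of order $1/N$, and is unnecessary for the other conclusions. (4) We prove consistency at every parameter value, allowing correlated beliefs when the variances are known.

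### 1.3. Background on Convergence Rates for Bayesian Sampling

The closest guarantee that we know for greedy information gain about the best alternative is in Russo and Van Roy (2018, Section 9.1). When the information ratio is bounded, they obtain an EOC of $O(N^{-1/2})$. We obtain the order $N^{-1}$ with the optimal constant. Our one-step estimate starts from their idea of bounding mutual information below by shifts in conditional means (Russo and Van Roy 2016). Unknown variances require a different argument, because the predictive distributions have heavy tails.

Paninski (2005) and Kujala (2016) analyzed greedy information gain about a whole parameter vector. Reddy et al. (2016) studied a related rule for two Bernoulli arms, which is greedy in the logarithm of the entropy of the best arm.

It is known that Bayes risks in these problems are governed by the prior density of ties. Lai (1987) showed this for cumulative regret. For Bernoulli rewards, Komiyama et al. (2021) proved that the optimal EOC has order $1/N$, with upper and lower bounds a factor $4.8$ apart. Kato (2025) obtained matching constants for the EOC of a staged procedure that screens alternatives and estimates variances. Huang et al. (2026) identified the density of the top-two gap at zero as the hardness parameter for Gaussian identification with abstention. We therefore do not claim as new the role of ties, or of Neyman's (1934) allocation between two contenders. Our contribution is that IG, which has no stages and does not know the budget, attains the optimal constants for all three measures.

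Another line of work fixes the true means and optimizes an exponential rate (Glynn and Juneja 2004, Russo 2020, Qin and You 2023). That criterion differs from the prior-averaged objective of the dynamic program, and we make no claim about it.

**Paper organization.** Section 2 gives the models. Section 3 states the results, of which Theorem 3.5 is the main one. Section 4 evaluates the constants in an example, and Section 5 concludes. All proofs are in the Supplementary Material following the references.

## 2. Problem Formulation

There are $J\ge2$ alternatives. Given $(\theta,\sigma)$, samples are independent, and those from alternative $j$ have law $\mathcal N(\theta_j,\sigma_j^2)$. The best alternative is $J^*=\arg\max_j\theta_j$. Let $\mathcal F^n$ be the history after $n$ samples, and let $\mathbb P^n$ and $\mathbb E^n$ denote conditioning on it. Let $n_j$ and $\bar y_j$ be the number and the average of the samples from $j$, with $\bar y_j=0$ if $n_j=0$. We usually omit the epoch $n$ from posterior parameters.

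**Model I (known variances, correlated beliefs).** The vector $\sigma\in(0,\infty)^J$ is known, and $\theta\sim\mathcal N(\mu^0,\Sigma^0)$ with $\Sigma^0$ positive definite. The posterior is $\mathcal N(\mu,\Sigma)$, where $\Sigma^{-1}=(\Sigma^0)^{-1}+\operatorname{diag}(n_j/\sigma_j^2)$. Put $\hat\sigma_j=\sigma_j$ and $\kappa_j=1+n_j$.

**Model II (unknown variances, independent beliefs).** Independently over $j$, the precision $\sigma_j^{-2}$ is gamma with shape $\alpha_j^0>0$ and rate $\beta_j^0>0$, and $\theta_j\mid\sigma_j\sim\mathcal N(\mu_j^0,\sigma_j^2/\kappa_j^0)$ with $\kappa_j^0>0$. The posterior has the same form, with
$$
\kappa_j=\kappa_j^0+n_j,\qquad \alpha_j=\alpha_j^0+\frac{n_j}2,\qquad \mu_j=\frac{\kappa_j^0\mu_j^0+n_j\bar y_j}{\kappa_j},
$$
$$
\beta_j=\beta_j^0+\frac12\sum_{t\le n_j}(y_{j,t}-\bar y_j)^2+\frac{\kappa_j^0n_j}{2\kappa_j}(\bar y_j-\mu_j^0)^2 .
$$
Put $\hat\sigma_j^2=\beta_j/\alpha_j$.

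We say that the prior is *integrable* in Model I, and in Model II when every $\alpha_j^0>1/2$.

The DM recommends $b=\arg\max_j\mu_j$, with ties broken by index. With $p_j=\mathbb P^n(J^*=j)$, the three posterior losses are
$$
H_n=-\sum_jp_j\log p_j,\qquad q_n=1-p_b,\qquad R_n=\mathbb E^n[\theta_{J^*}-\theta_b].
$$
Thus $\mathbb Eq_N=1-\mathrm{PCS}$ and $\mathbb ER_N=\mathrm{EOC}$. The dynamic program of Delshad and Khademi has value $V_N^*=-\inf_\pi\mathbb E^\pi H_N$.

Let $I_{n,j}$ be the mutual information under $\mathbb P^n$ between $J^*$ and a new sample $Y_j$ from alternative $j$. IG samples an alternative attaining $I_n=\max_jI_{n,j}$, with any nonanticipating rule for ties. Under IG,
$$
\mathbb E^nH_{n+1}=H_n-I_n. \tag{1}
$$

The following notation lets us treat the two models together:
$$
s_j=\frac{\hat\sigma_j}{\sqrt{\kappa_j}},\qquad x_j=\theta_j-\mu_j,\qquad \xi_j=\frac{x_j}{s_j},\qquad \zeta_j=\sqrt{2\kappa_j}\,\log\frac{\sigma_j}{\hat\sigma_j}.
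$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $h$ for the binary entropy, and $\Psi(t)=\phi(t)-t\Phi(-t)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the model, its prior, and any displayed subscripts.

The first proposition collects facts about the posterior.

**Proposition 2.1.** *The following hold under $\mathbb P^n$, uniformly over all histories.*

*(i) The event $\mathcal D=\{\hat\sigma_j/2\le\sigma_j\le2\hat\sigma_j\ \forall j\}$ has probability at least $c$. Given any $\sigma$ in $\mathcal D$, the vector $\xi$ is centered normal, and its covariance has eigenvalues in $[c,C]$.*

*(ii) The laws of $\xi$ form a tight family. Any fixed absolute moment of $\xi_j$, $\zeta_j$, $\sqrt{\kappa_j}(\sigma_j/\hat\sigma_j-1)$, or $\hat\sigma_j/\sigma_j$ is bounded once $n_j$ is large enough.*

*(iii) Suppose that $m$ is large and $n_j\ge m$ for all $j$ in a set $S$. Then there are standard normal variables $(Z_j)_{j\in S}$, independent of each other and of $\sigma$, with $\mathbb E^n(\xi_j-Z_j)^2\le C/m$.*

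*(iv) $I_{n,j}\le C/\kappa_j$, and $cq_n\le H_n\le Cq_n\log(e/q_n)$.*

## 3. IG Analysis

### 3.1. Information Gain

We begin with lower bounds on the gain from one IG step. For $l\ne b$, let $\Delta_l=\mu_b-\mu_l$ and $w_l=\hat\sigma_l+\hat\sigma_b$. Define a standardized gap and an overall scale by
$$
G_n=\min_{i\ne k}\min\Big\{1,\frac{|\mu_i-\mu_k|+s_i+s_k}{\hat\sigma_i+\hat\sigma_k}\Big\},\qquad
\hat\Lambda_n=1+\sum_j(\hat\sigma_j+|\mu_j|).
$$

**Proposition 3.1.** *The following hold after every history.*

*(a) $p_l\min\{1,\Delta_l/w_l\}^2\le CI_n$ for all $l\ne b$.*

*(b) Let $K\ge1$, and let $l$ maximize $\mu_l+Ks_l$ over $l\ne b$. If $\Delta_j\le K(s_j+s_b)$ for some $j\ne b$, then this inequality also holds for $l$, and $(s_l+s_b)/w_l\le C_K\sqrt{I_n}$.*

*(c) $q_nG_n^2\le CI_n$.*

*(d) If the prior is integrable, then $R_n\le C\hat\Lambda_n\sqrt{q_nI_n}$.*

Next we turn these bounds into a rate. Entropy has no units, whereas opportunity cost scales with the rewards, so we also need a weighted version of the entropy. We use two choices of a weight $\Lambda$ and an exponent $r$.

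- In the *unweighted case*, $\Lambda=1$ and $r=2$.
- In the *weighted case*, the prior is integrable, $\Lambda=1+\sum_j(\sigma_j+|\theta_j|)$, and $r>1$. In Model II we require $r<2\min_j\alpha_j^0$.

In either case $\mathbb E\Lambda^r<\infty$. Under IG, put
$$
\eta=1-1/r,\qquad\Lambda_n=(\mathbb E^n\Lambda^r)^{1/r},\qquad u_n=\mathbb E[\Lambda_nH_n^\eta],\qquad d_n=u_n-u_{n+1}.
$$

**Proposition 3.2.** *In both cases, $u_n\le C(n+1)^{-1/2}$ and $\mathbb E[\Lambda_nI_n]\le Cd_n$ for all $n\ge0$.*

### 3.2. Consistency and Limiting Allocation

The leading constants depend on how IG behaves when only two alternatives $i$ and $k$ remain in contention. For such a pair, write
$$
m=\min(n_i,n_k),\qquad v=s_i^2+s_k^2,\qquad z=\frac{\mu_i-\mu_k}{\sqrt v},\qquad \gamma(z)=\frac{\phi(z)^2}{\Phi(z)\Phi(-z)} .
$$
The next expansion has the same form in both models. In particular, what a sample reveals about its variance does not affect the leading term.

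**Proposition 3.3.** *Fix $K\ge1$. Uniformly over histories and alternatives $j$ with $1-p_i-p_k\le K/m$ and $n_j\ge m/K$, as $m\to\infty$,*
$$
2\kappa_jI_{n,j}=\mathbf 1\{j\in\{i,k\}\}\,\gamma(z)\frac{s_j^2}{v}+O_K(m^{-1/24}).
$$

The following theorem holds at every parameter value. We need this strength because we will apply it at exact ties, which have prior probability zero.

**Theorem 3.4.** *In either model, fix any true value of $(\theta,\sigma)$ and run IG. Almost surely, the following hold.*

*(a) Every alternative is sampled infinitely often, $\mu\to\theta$, and $\hat\sigma\to\sigma$.*

*(b) If $\theta_i=\theta_k>\theta_j$ for all $j\notin\{i,k\}$, then $n_i/n\to\sigma_i/(\sigma_i+\sigma_k)$ and $n_k/n\to\sigma_k/(\sigma_i+\sigma_k)$.*

Part (a) contains both consistency theorems of Delshad and Khademi (2020).

### 3.3. Asymptotic Optimality

In both models, $\theta$ is normal given $\sigma$. Let $f_{ik}(\sigma)$ be the conditional prior density of $\theta_i-\theta_k$ at zero. Define the *tie measure*
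$$
Q_{ik}(d\sigma,d\theta)=f_{ik}(\sigma)\,\mathbb P(d\sigma)\,\mathbb P(d\theta\mid\sigma,\theta_i=\theta_k).
$$
Let $T_{ik}=\{\theta_i=\theta_k>\theta_j\ \forall j\notin\{i,k\}\}$, and set
$$
A_p=\sum_{i<k}\int_{T_{ik}}(\sigma_i+\sigma_k)^p\,dQ_{ik},\qquad p=1,2.
$$
Since $f_{ik}(\sigma)\le C/(\sigma_i+\sigma_k)$, each $Q_{ik}$ is finite and $0<A_1<\infty$. Finally, let $c_H=\int_{\mathbb R}h(\Phi(t))\,dt\approx1.806$.

**Theorem 3.5.** *Consider Model I or Model II.*

*(a) Under IG, as $N\to\infty$,*
$$
\sqrt N\,\mathbb EH_N\to c_HA_1,\qquad \sqrt N\,(1-\mathrm{PCS})\to\sqrt{2/\pi}\,A_1,\qquad N\cdot\mathrm{EOC}\to\frac{A_2}2 .
$$

*(b) For any sequence of nonanticipating sampling policies and recommendation rules, the lower limit of each of these three quantities is at least the constant in (a). The policies and rules may be randomized and may depend on $N$ and on the true $\sigma$.*

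*(c) $A_2<\infty$ if and only if the prior is integrable.*

The theorem has the following consequence for the dynamic program. Write $V_N^{IG}=-\mathbb E^{IG}H_N$.

**Corollary 3.6.** *We have $V_N^{IG}/V_N^*\to1$. For every $\varepsilon>0$ and all large $N$, IG with $\lceil(1+\varepsilon)N\rceil$ samples has smaller expected entropy and larger PCS than every policy with $N$ samples. If the prior is integrable, it also has smaller EOC.*

## 4. An Example

Under independent beliefs, let $g_j$ and $F_j$ be the prior density and distribution function of $\theta_j$ given $\sigma_j$. Then
$$
A_p=\sum_{i<k}\mathbb E\Big[(\sigma_i+\sigma_k)^p\int g_i(t)g_k(t)\prod_{j\ne i,k}F_j(t)\,dt\Big].
$$
Suppose that the means are independent $\mathcal N(0,\tau^2)$ variables, with a common known sampling variance $\sigma^2$. The expected maximum of $J$ independent standard normal variables is $M_J=J(J-1)\int\phi^2\Phi^{J-2}$. Hence IG satisfies
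$$
\mathbb EH_N\sim\frac{c_H\sigma M_J}{\tau\sqrt N},\qquad
1-\mathrm{PCS}\sim\sqrt{\frac2\pi}\,\frac{\sigma M_J}{\tau\sqrt N},\qquad
\mathrm{EOC}\sim\frac{\sigma^2M_J}{\tau N}.
$$
When $J$ divides $N$, equal allocation has EOC $\tau M_J\big(1-(1+J\sigma^2/(N\tau^2))^{-1/2}\big)$. This is asymptotically $J/2$ times the EOC of IG.

## 5. Conclusion

We showed that IG is first-order optimal for the entropy objective that motivated it, for PCS, and, under an integrable prior, for EOC. The mechanism is that IG concentrates on the two closest contenders and divides the budget between them in proportion to their standard deviations, even when these must be learned. The results concern exact IG with a fixed prior and a fixed number of alternatives. They do not cover the approximate policy AIG of Delshad and Khademi, and they do not determine the second-order term.

## Supplementary Material

### S.1. Proof of Proposition 2.1

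In Model II, $\xi_j=Z_j\sigma_j/\hat\sigma_j$, where the $Z_j$ are standard normal and independent of each other and of $\sigma$. The variable $(\hat\sigma_j/\sigma_j)^2$ is gamma with shape and rate $\alpha_j\ge\alpha_j^0$, and $c\le\alpha_j/\kappa_j\le C$. Parts (i)–(iii) follow from standard moment bounds for this gamma law.

In Model I, let $\mathsf S=\operatorname{diag}(s_j)$. The posterior precision lies between $c\mathsf S^{-2}$ and $C\mathsf S^{-2}$, which gives (i) and (ii). The covariance of $\xi$ is $\Omega=(\mathrm{Id}+\mathsf S\mathsf A\mathsf S)^{-1}$, where $\mathsf A=(\Sigma^0)^{-1}-\operatorname{diag}(\sigma_j^{-2})$. Since $\Omega-\mathrm{Id}=-\mathsf S\mathsf A\mathsf S\Omega$, row $j$ of $\Omega-\mathrm{Id}$ is $O(s_j)$. Taking $Z_S=\Omega_{SS}^{-1/2}\xi_S$ proves (iii).

For (iv), data processing and the variational formula for mutual information give
$$
I_{n,j}\le\mathbb E^n\,\mathrm{KL}\big(\mathcal N(\theta_j,\sigma_j^2)\,\|\,\mathcal N(\mu_j,\hat\sigma_j^2)\big)
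=\frac12\mathbb E^n\Big[\frac{\xi_j^2}{\kappa_j}+\frac{\sigma_j^2}{\hat\sigma_j^2}-1-\log\frac{\sigma_j^2}{\hat\sigma_j^2}\Big].
$$
For large $n_j$, this is $O(1/\kappa_j)$ by (ii) and the inequality $t-1-\log t\le(t-1)^2/t$. For bounded $n_j$, use $I_{n,j}\le\log J$.

By (i), the event $\{x_b>0>x_j\ \forall j\ne b\}$ has probability at least $c$, so $p_b\ge c$. The bounds on $H_n$ now follow from $h(q_n)\le H_n\le h(q_n)+q_n\log J$. ∎

### S.2. Proof of Proposition 3.1

Write $\mathbf 1_l=\mathbf 1\{J^*=l\}$. For $l\ne b$, we have $x_l-x_b\ge\Delta_l\ge0$ on $\{J^*=l\}$. We first prove that
$$
\mathbb E^n\Big[\mathbf 1_l\min\Big\{1,\frac{x_l-x_b}{w_l}\Big\}\Big]\le C\sqrt{p_lI_n}. \tag{2}
$$
Let $P_j$ be the predictive law of $Y_j$, and let $P_{j|l}$ be its law given $J^*=l$. Since $I_{n,j}=\sum_lp_l\mathrm{KL}(P_{j|l}\|P_j)$, we have $\mathrm{KL}(P_{j|l}\|P_j)\le I_n/p_l$.

*Model I.* The law $P_j$ is normal with variance at most $C$. The Donsker–Varadhan inequality with linear test functions gives $(\mathbb E^n[x_j\mid J^*=l])^2\le C\,\mathrm{KL}(P_{j|l}\|P_j)$. Taking $j=l$ and $j=b$ yields
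$$
\mathbb E^n[\mathbf 1_l(x_l-x_b)]\le C\sqrt{p_lI_n}, \tag{3}
$$
which implies (2).

*Model II.* Define the odd function
$$
\chi_j(t)=\mathbb E^n[\operatorname{sign}(Y_j-\mu_j)\mid x_j=t]=\mathbb E^n[2\Phi(t/\sigma_j)-1\mid x_j=t].
$$
Given $x_j=t$, the precision is gamma with shape $\alpha_j+1/2$ and rate $\beta_j+\kappa_jt^2/2$. It exceeds its mean with probability at least $c$, and then $\sigma_j^2\le C(\hat\sigma_j^2+t^2)$. Therefore
$$
\chi_j(t)\ge c\min\{1,t/\hat\sigma_j\}\qquad(t\ge0).
$$
Under $P_j$, the sign of $Y_j-\mu_j$ has mean zero. Independence of the beliefs and Pinsker's inequality give
$$
|\mathbb E^n[\chi_j(x_j)\mathbf 1_l]|=|\mathbb E^n[\operatorname{sign}(Y_j-\mu_j)\mathbf 1_l]|\le\sqrt{2p_lI_n}. \tag{4}
$$

Now condition on $|x_1|,\dots,|x_J|$. The signs of the $x_j$ are independent and uniform. The indicator $\mathbf 1_l$ is nondecreasing in the sign of $x_l$ and nonincreasing in every other sign. Let $e_l$ and $e_b$ be the conditional expectations of $\chi_l(x_l)\mathbf 1_l$ and $-\chi_b(x_b)\mathbf 1_l$. Both are nonnegative. Moreover, for $j\in\{l,b\}$ we have $e_j\ge2^{-J}\chi_j(|x_j|)$ whenever flipping sign $j$ changes $\mathbf 1_l$ for at least one sign pattern.

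Suppose that some pattern gives $J^*=l$. Then so does the pattern in which $x_l$ is positive and all other coordinates are negative. Start from this pattern. If $|x_l|>|x_b|$, flipping $x_l$ makes $\theta_l<\theta_b$. If $|x_b|>|x_l|$, flipping $x_b$ does the same. Thus, for almost all magnitudes for which $J^*=l$ is possible,
$$
e_l+e_b\ge c\min\{1,(|x_l|+|x_b|)/w_l\}.
$$
Taking expectations and using (4) proves (2).

*Part (a)* follows from (2) and $x_l-x_b\ge\Delta_l$.

*Part (b).* The hypothesis says that $\mu_j+Ks_j\ge\mu_b-Ks_b$, so it also holds for the maximizer $l$. Consider the event on which $\xi_l\in(K,K+1)$, $\xi_b\in(-K-1,-K)$, and all other coordinates of $\xi$ lie in $(-1,0)$. It has probability at least $c_K$ by Proposition 2.1(i). On it, $J^*=l$ and $x_l-x_b\ge s_l+s_b$. Apply (2), noting that $(s_l+s_b)/w_l\le C$.

*Part (c).* If $\Delta_l>s_l+s_b$ for all $l\ne b$, then $G_n\le2\min\{1,\Delta_l/w_l\}$ for all such $l$, and we sum (a) over $l$. Otherwise, (b) with $K=1$ gives $G_n\le C\sqrt{I_n}$.

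*Part (d).* We have $R_n\le\sum_{l\ne b}\mathbb E^n[\mathbf 1_l(x_l-x_b)]$, so (3) settles Model I.

In Model II, $\xi_j$ has a Student density $f$ with $\nu=2\alpha_j\ge2\alpha_j^0>1$ degrees of freedom. For $t\ge1$, put $\lambda=(\nu+t^2)/((\nu+1)t)\le t$. On $[t,t+\lambda]$ we have $-f'/f\le2/\lambda$, so $\mathbb P^n(\xi_j>t)\ge e^{-2}\lambda f(t)$. Consequently,
$$
\mathbb E^n[\xi_j\mathbf 1\{\xi_j>t\}]=\frac{\nu+t^2}{\nu-1}f(t)\le Ct\,\mathbb P^n(\xi_j>t). \tag{5}
$$
Choose $\tau=C\hat\Lambda_n$ larger than every $\Delta_l$, $w_l$, and $s_j$. On $\{J^*=l\}$,
$$
x_l-x_b\le2\tau\min\{1,(x_l-x_b)/w_l\}+(x_l-\tau)^++(-x_b-\tau)^+ .
$$
By (2) and (5),
$$
R_n\le C\tau\Big(\sqrt{q_nI_n}+\sum_{l\ne b}\mathbb P^n(x_l>\tau)+\mathbb P^n(x_b<-\tau)\Big).
$$
If $x_l>\tau$ and all other coordinates are negative, then $J^*=l$ and the minimum in (2) equals one. Hence $2^{1-J}\mathbb P^n(x_l>\tau)\le C\sqrt{p_lI_n}$. If $x_b<-\tau$ and all other coordinates are positive, then $J^*\ne b$ and the minimum for $l=J^*$ equals one. Summing (2) over $l$ gives $\mathbb P^n(x_b<-\tau)\le C\sqrt{q_nI_n}$. This proves (d). ∎

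### S.3. Proof of Proposition 3.2

Let $\mathcal D_K=\mathcal D\cap\{\max_j|\xi_j|\le K\}$ for $K\ge1$. Its posterior probability is at least $c$.

In the weighted case, the posterior $r$th moments of $\sigma_j/\hat\sigma_j$ and $|\xi_j|$ are uniformly bounded, so $\Lambda_n\le C\hat\Lambda_n$. On $\mathcal D_K$ we have $|\mu_j|\le|\theta_j|+C_K\sigma_j$, and hence $\hat\Lambda_n\le C_K\Lambda$. It follows that $c\hat\Lambda_n\le\Lambda_n\le C\hat\Lambda_n$. In both cases, therefore,
$$
\Lambda_n\le C_K\Lambda\quad\text{on }\mathcal D_K. \tag{6}
$$

We next show that
$$
\mathbb E[\Lambda_n\mathbf 1\{G_n\le t\}]\le Ct\qquad(t>0). \tag{7}
$$
For $t\ge1$, use $\mathbb E\Lambda_n\le(\mathbb E\Lambda^r)^{1/r}$. Suppose that $G_n\le t<1$, and let $(i,k)$ attain the minimum defining $G_n$. On $\mathcal D_1$ we have $|\theta_i-\theta_k|\le2t(\sigma_i+\sigma_k)$. By (6), the left side of (7) is at most
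$$
C\sum_{i<k}\mathbb E\big[\Lambda\,\mathbf 1\{|\theta_i-\theta_k|\le2t(\sigma_i+\sigma_k)\}\big].
$$
Given $\sigma$, the prior density of $\theta_i-\theta_k$ is at most $C/(\sigma_i+\sigma_k)$. This proves (7) in the unweighted case. In the weighted case, use also $\mathbb E\sigma_j<\infty$ and the Gaussian regression bound
$$
\mathbb E[\Lambda\mid\sigma,\theta_i-\theta_k]\le C\Big(1+|\theta_i-\theta_k|+\sum_j\sigma_j\Big). \tag{8}
$$
The constant in (8) is uniform in $\sigma$ because the regression coefficients in Model II lie in $[-1,1]$.

The process $\Lambda_n^r$ is a martingale. Hölder's inequality, (1), and concavity give
$$
\mathbb E^n[\Lambda_{n+1}H_{n+1}^\eta]\le\Lambda_n(H_n-I_n)^\eta\le\Lambda_nH_n^\eta-\eta\Lambda_nH_n^{\eta-1}I_n .
$$
Thus $d_n\ge\eta\,\mathbb E[\Lambda_nH_n^{\eta-1}I_n]$. Since $H_n\le\log J$, this proves the second assertion.

Proposition 2.1(iv) gives $q_n\ge cH_n^{1+\eta}$. Proposition 3.1(c) then gives $d_n\ge c\,\mathbb E[\Lambda_nH_n^{2\eta}G_n^2]$. Summing (7) over dyadic intervals yields $\mathbb E[\Lambda_nG_n^{-2}\mathbf 1\{G_n>t\}]\le C/t$. Split $u_n$ according to whether $G_n\le t$, and apply Cauchy–Schwarz to the second part:
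$$
u_n\le C_0t+C\sqrt{d_n/t}.
$$
The choice $t=u_n/(2C_0)$ gives $u_n^3\le Cd_n$. Hence $u_{n+1}^{-2}-u_n^{-2}\ge2d_n/u_n^3\ge c$, which proves the first assertion. ∎

### S.4. Proof of Proposition 3.3

*Step 1: truncation.* Put $\kappa=\kappa_j$ and $B=\kappa^{1/100}$. By Proposition 2.1(ii), the event $\{|\xi_j|+|\zeta_j|\le B\}$ fails with posterior probability $\epsilon=O(\kappa^{-4})$. By the chain rule, conditioning on this event changes $I_{n,j}$ by at most $h(\epsilon)+\epsilon\log J=O(\kappa^{-3})$. A tilde will denote the conditioned law.

*Step 2: expansion.* Given the parameters, write the density of $(Y_j-\mu_j)/\hat\sigma_j$ as $L(t)\phi(t)$. Then
$$
\log L(t)=-\frac{\zeta_j}{\sqrt{2\kappa}}+\frac{t^2}2-\frac12\Big(t-\frac{\xi_j}{\sqrt\kappa}\Big)^2e^{-2\zeta_j/\sqrt{2\kappa}} .
$$
Let $\ell(t)=\tilde{\mathbb E}[L(t)\mid J^*]$ and $\operatorname{Ent}(X)=\tilde{\mathbb E}[X\log X]-\tilde{\mathbb E}X\log\tilde{\mathbb E}X$. The conditioned mutual information is $\int\operatorname{Ent}(\ell(t))\phi(t)\,dt$.

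For large $\kappa$, the truncation gives $|\log L(t)|\le C(1+t^2)$ and $L(t)\phi(t)\le Ce^{-t^2/4}$. The integrand is therefore at most $C(1+t^2)e^{-t^2/4}$, so the range $|t|>B$ contributes $O(\kappa^{-3})$. For $|t|\le B$,
$$
L(t)=1+\kappa^{-1/2}\Big(\xi_jt+\zeta_j\frac{t^2-1}{\sqrt2}\Big)+O(B^6/\kappa),
$$
and $\operatorname{Ent}(\ell(t))=\frac12\widetilde{\operatorname{Var}}(\ell(t))+O(B^9\kappa^{-3/2})$. The functions $t$ and $(t^2-1)/\sqrt2$ are orthonormal under $\phi$. Integration gives
$$
2\kappa I_{n,j}=\widetilde{\operatorname{Var}}\big(\tilde{\mathbb E}[\xi_j\mid J^*]\big)+\widetilde{\operatorname{Var}}\big(\tilde{\mathbb E}[\zeta_j\mid J^*]\big)+O(\kappa^{-1/4}). \tag{9}
$$

*Step 3: Gaussian comparison.* Apply Proposition 2.1(iii) to $\{i,k,j\}$. The variable $Z=(s_iZ_i-s_kZ_k)/\sqrt v$ is standard normal, and
$$
\mathbb E^n\Big(\frac{\theta_i-\theta_k}{\sqrt v}-z-Z\Big)^2=O(1/m). \tag{10}
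$$
Set $J'=i$ if $z+Z>0$, and $J'=k$ otherwise. By (10) and Chebyshev's inequality,
$$
\mathbb P^n(J^*\ne J')\le K/m+\mathbb P^n(|z+Z|\le m^{-1/3})+O(m^{-1/3})=O(m^{-1/3}).
$$

For a variable $X$ and a finite-valued label $W$,
$$
\operatorname{Var}(\mathbb E[X\mid W])=\sum_l\frac{(\mathbb E[X\mathbf 1\{W=l\}])^2}{\mathbb P(W=l)}-(\mathbb EX)^2,
$$
where labels of probability zero are omitted. We compare $(\xi_j,J^*)$ and $(\zeta_j,J^*)$ under the conditioned law with $(Z_j,J')$ and $(\zeta_j,J')$ under $\mathbb P^n$.

All fourth moments are bounded. The label probabilities differ by $O(m^{-1/3})$, and by Hölder's inequality the quantities $\mathbb E[X\mathbf 1\{W=l\}]$ differ by $O(m^{-1/4})$. Each summand is at most $C\,\mathbb P(W=l)^{1/2}$. So a label with probability below $m^{-1/12}$ on either side contributes $O(m^{-1/24})$ on both sides. The other summands differ by $O(m^{-1/6})$. Hence (9) becomes
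$$
2\kappa I_{n,j}=\operatorname{Var}(\mathbb E^n[Z_j\mid J'])+\operatorname{Var}(\mathbb E^n[\zeta_j\mid J'])+O(m^{-1/24}).
$$
The second variance is zero because $J'$ is independent of $\sigma$. For the first, $\mathbb E^n[Z_j\mid J']=\operatorname{Cov}(Z_j,Z)\,\mathbb E^n[Z\mid J']$, and
$$
\operatorname{Var}(\mathbb E^n[Z\mid J'])=\frac{\phi(z)^2}{\Phi(z)}+\frac{\phi(z)^2}{\Phi(-z)}=\gamma(z).
$$
The squared covariance is $s_j^2/v$ for $j\in\{i,k\}$ and zero otherwise. ∎

### S.5. Proof of Theorem 3.4

Generate the samples of each alternative in advance as an i.i.d. sequence. Work on the event where these sequences obey the strong law for their first two moments and the law of the iterated logarithm. Constants in this proof may depend on the path and the true parameters.

*Part (a).* The vector $\mu$ stays bounded, and each $\hat\sigma_j$ has a positive finite limit. If $n_j\to\infty$, then
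$$
\mu_j=\bar y_j+O(1/n_j),\qquad\hat\sigma_j\to\sigma_j. \tag{11}
$$
In Model II, these facts follow from the updating formulas. In Model I, they follow from
$$
\mu-\bar y=\Sigma(\Sigma^0)^{-1}(\mu^0-\bar y),\qquad \frac{n_j}{\sigma_j^2}(\mu_j-\bar y_j)=\big[(\Sigma^0)^{-1}(\mu^0-\mu)\big]_j .
$$

Suppose that the set $S$ of finitely sampled alternatives is nonempty. Eventually IG samples only outside $S$, so $I_n\to0$ by Proposition 2.1(iv). Also, $s_j$ stays bounded away from zero for $j\in S$ and tends to zero for $j\notin S$.

Choose $K\ge1$ so that $Ks_j\ge2\sup_n\|\mu\|_\infty+1$ for all $j\in S$ at every epoch. The hypothesis of Proposition 3.1(b) then always holds. For large $n$, either $b$ or the maximizer $l$ belongs to $S$. That proposition gives $I_n\ge c$, a contradiction. Thus $S$ is empty, and (11) proves (a).

*Part (b).* Eventually $b\in\{i,k\}$, and the gaps $\Delta_l$ for $l\notin\{i,k\}$ are bounded away from zero. Proposition 3.1(a) gives
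$$
1-p_i-p_k\le CI_n\quad\text{for large }n. \tag{12}
$$
By (11) and the law of the iterated logarithm, $z^2=O(\log\log m)$. Hence $\gamma(z)\ge4\phi(z)^2\ge(\log m)^{-C}$.

Fix $\varepsilon\in(0,1)$. Consider a late epoch at which the sampled alternative $a$ has $n_a\ge\varepsilon m$, as is automatic if $a\in\{i,k\}$. Then $I_n=I_{n,a}=O(1/m)$. By (12), Proposition 3.3 applies to each $j\in\{i,k,a\}$ and gives
$$
I_{n,j}=\mathbf 1\{j\in\{i,k\}\}\frac{\gamma(z)}{2v}\Big(\frac{\hat\sigma_j}{\kappa_j}\Big)^2+O(m^{-1-1/24}).
$$
The largest leading term is at least $c\gamma(z)/m$, which dominates the error. Since $a$ maximizes $I_{n,j}$, at all sufficiently late epochs of this kind we have
$$
a\in\{i,k\},\qquad\frac{n_a}{\sigma_a}\le(1+\varepsilon)\min\Big\{\frac{n_i}{\sigma_i},\frac{n_k}{\sigma_k}\Big\}.
$$
Apply this at the most recent sample of each alternative. It gives $n_j\le\varepsilon m+O(1)$ for $j\notin\{i,k\}$, and $n_i/\sigma_i\le(1+\varepsilon)n_k/\sigma_k+O(1)$. The latter also holds with $i$ and $k$ exchanged. Letting $\varepsilon\downarrow0$ proves (b). ∎

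### S.6. Proof of Theorem 3.5 and Corollary 3.6

Extend $Q_{ik}$ to sample paths by drawing the true parameters from it and then running the policy. Posterior quantities are still computed from the original prior.

Let $f^n_{ik}(\sigma)$ be the posterior density of $\theta_i-\theta_k$ at zero given $\sigma$, and put $\rho_n^{ik}=\mathbb E^nf^n_{ik}(\sigma)>0$. The likelihood of a history given the parameters is the same under $\mathbb P$ and $Q_{ik}$. For nonnegative $\mathcal F^n$-measurable $X$ and nonnegative $F=F(\theta,\sigma)$, Bayes' formula therefore gives
$$
\int XF\,dQ_{ik}=\mathbb E\Big[X\,\mathbb E^n\big\{f_{ik}^n(\sigma)\,\mathbb E^n[F\mid\sigma,\theta_i=\theta_k]\big\}\Big]. \tag{13}
$$
In particular, $dQ_{ik}/d\mathbb P=\rho_n^{ik}$ on $\mathcal F^n$. The same identity holds when the history includes additional observations. We will also use
$$
\int h(\Phi(t))\,dt=c_H,\qquad\int\Phi(-|t|)\,dt=\sqrt{2/\pi},\qquad\int\Psi(|t|)\,dt=\frac12. \tag{14}
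$$

**Part (c).** If the prior is integrable, the bound on $f_{ik}$ gives $A_2\le C\sum_j\mathbb E\sigma_j<\infty$. Suppose instead that $\alpha_i^0\le1/2$, so that $\mathbb E\sigma_i=\infty$. Fix $k\ne i$, and restrict to $\sigma_i\ge1$ and $\sigma_j\in[1,2]$ for $j\ne i$. In the formula of Section 4, the integral over $t\in[0,1]$ is then at least $c/\sigma_i$. Hence $A_2\ge c\,\mathbb E[\sigma_i\mathbf 1\{\sigma_i\ge1\}]=\infty$.

**Part (b).** For a $\sigma$-field $\mathcal G$, let $L(\mathcal G)$ be one of three quantities: the posterior entropy of $J^*$, the least posterior error probability, or the least posterior opportunity cost. Each satisfies $L(\mathcal G)\ge\mathbb E[L(\mathcal G')\mid\mathcal G]$ when $\mathcal G\subset\mathcal G'$. We may therefore reveal $\sigma$. By Fatou's lemma over $\sigma$, it suffices to treat Model I.

*Step 1: additional observations.* Given $\theta$, let $W_1,W_2,\dots$ be independent $\mathcal N(\theta,\mathrm{Id})$ vectors, independent of the experiment. Put $M=\lfloor\sqrt N\rfloor$, and let $\mathcal G$ be generated by $\mathcal F^N$ and $W_1,\dots,W_M$.

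Fix a pair $i<k$, and write $D=\theta_i-\theta_k$ and $M'=M+\|(\Sigma^0)^{-1}\|$. The posterior precision given $\mathcal G$ is at most $\operatorname{diag}(n_j/\sigma_j^2+M')$. By Cauchy–Schwarz,
$$
\operatorname{Var}(D\mid\mathcal G)\ge\frac{\sigma_i^2}{n_i+M'\sigma_i^2}+\frac{\sigma_k^2}{n_k+M'\sigma_k^2}\ge\frac{(\sigma_i+\sigma_k)^2}{N+M'(\sigma_i^2+\sigma_k^2)}=:v_N .
$$
Add one Gaussian observation of $D$ with precision $1/v_N-1/\operatorname{Var}(D\mid\mathcal G)\ge0$, and call the enlarged $\sigma$-field $\mathcal G^{ik}$. Given $\mathcal G^{ik}$, the vector $\theta$ is normal with some mean $\tilde\mu$ and covariance at most $\mathrm{Id}/M$. The law of $D$ is $\mathcal N(\tilde z\sqrt{v_N},v_N)$, which defines $\tilde z$.

Let $\mathcal E^{ik}\in\mathcal G$ be the event that $i$ and $k$ index the two largest coordinates of $W_1+\dots+W_M$. These events form a partition, so (13) gives
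$$
\mathbb EL(\mathcal F^N)\ge\sum_{i<k}\mathbb E[\mathbf 1_{\mathcal E^{ik}}L(\mathcal G^{ik})]=\sum_{i<k}\int_{\mathcal E^{ik}}L(\mathcal G^{ik})\frac{\sqrt{v_N}}{\phi(\tilde z)}\,dQ_{ik}. \tag{15}
$$

*Step 2: the law of $\tilde z$.* Fix an integer $t$. Under $\mathbb P$, given $W_1,\dots,W_t$, the law of $D$ is $\mathcal N(m_t,\tau_t^2)$ with $\tau_t>0$ deterministic. The residual $D-\tilde z\sqrt{v_N}$ is $\mathcal N(0,v_N)$ and independent of $\mathcal G^{ik}$. For large $N$, dividing characteristic functions shows that $\tilde z\sqrt{v_N}$ has conditional law $\mathcal N(m_t,\tau_t^2-v_N)$.

Under $Q_{ik}$, the conditional density of $\tilde z$ given $W_1,\dots,W_t$ is therefore proportional to
$$
\phi(y)\exp\Big(-\frac{(y\sqrt{v_N}-m_t)^2}{2(\tau_t^2-v_N)}\Big).
$$
After normalization, this tends to $\phi(y)$ in $L^1$. The whole sequence $(W_t)$ determines $\theta$, so $T_{ik}$ can be approximated in $Q_{ik}$-measure by events depending on finitely many $W_t$. It follows that $\tilde z\Rightarrow\mathcal N(0,1)$ under $Q_{ik}(\,\cdot\mid T_{ik})$.

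*Step 3: the losses.* Under $Q_{ik}$, the conditional law of $\theta$ given $\mathcal G^{ik}$ is the Gaussian posterior conditioned on $D=0$. The conditional mean of $\|\theta-\tilde\mu\|^2$ is thus at most $(J+\tilde z^2)/M$. So on $T_{ik}$, we have $\tilde\mu\to\theta$ in measure, and the posterior probability of $J^*\notin\{i,k\}$ tends to zero in measure. Outside a subset of $T_{ik}$ of vanishing measure, $\mathcal E^{ik}$ holds and $\arg\max_j\tilde\mu_j\in\{i,k\}$.

There the entropy is $h(\Phi(\tilde z))+o(1)$, and the least error probability is $\Phi(-|\tilde z|)+o(1)$. The least opportunity cost is at least
$$
\mathbb E[\max(\theta_i,\theta_k)\mid\mathcal G^{ik}]-\max(\tilde\mu_i,\tilde\mu_k)=\sqrt{v_N}\,\Psi(|\tilde z|).
$$
Since $Nv_N\to(\sigma_i+\sigma_k)^2$, Fatou's lemma for convergence in distribution, together with (14) and (15), proves (b).

**Part (a).** We use the unweighted case of Proposition 3.2 for entropy and the weighted case for EOC. If the prior is not integrable, the EOC assertion already follows from (b) and (c).

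Call a sequence of epochs $n\to\infty$ *regular* if $d_n=O(n^{-3/2})$ along it. The $d_n$ are nonnegative, and $\sum_{t\ge n}d_t\le C(n+1)^{-1/2}$. Hence for each $\varepsilon\in(0,1)$ there is a regular sequence
$$
n(N)\in[(1-\varepsilon)N,N]. \tag{16}
$$
Below, constants may depend on the regular sequence.

*Step 1: negligible events.* Let $B_n\in\mathcal F^n$ along a regular sequence. Suppose that $Q_{ik}(B_n\cap\{H_n>\delta\})\to0$ for every pair $i<k$ and every $\delta>0$. We claim that
$$
\sqrt n\,\mathbb E[\Lambda_nH_n\mathbf 1_{B_n}]\to0. \tag{17}
$$
By Proposition 3.2, the event $\{H_n\le\delta\}$ contributes at most $C\delta^{1-\eta}$. The event $\{nI_n>K\}$ contributes at most $Cn^{3/2}d_n/K\le C/K$. It remains to treat $B_n'=B_n\cap\{H_n>\delta,\ nI_n\le K\}$ for fixed $\delta$ and $K$.

On $B_n'$ we have $q_n\ge c_\delta$, so $\mathbb P^n(\theta_j>\theta_b)\ge c_\delta$ for some $j\ne b$. Tightness of $\xi$ forces $\Delta_j\le C_\delta(s_j+s_b)$. Proposition 3.1(b) then supplies a pair $(i,k)$ with
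$$
|\mu_i-\mu_k|\le C_\delta(s_i+s_k),\qquad\frac{\hat\sigma_i+\hat\sigma_k}{s_i+s_k}\ge c_{\delta,K}\sqrt n .
$$
For this pair and $\sigma$ in $\mathcal D$, Proposition 2.1(i) gives $f_{ik}^n(\sigma)\ge c_\delta/(s_i+s_k)$. Given also $\theta_i=\theta_k$, the vector $\xi$ has mean $O_\delta(1)$ and bounded covariance. So $\mathcal D_{K'}$ has conditional probability at least $1/2$ for some $K'$ depending on $\delta$.

Take $F_{ik}=\Lambda(\sigma_i+\sigma_k)$. By (6), the factor multiplying $X$ on the right of (13) is at least $c_{\delta,K}\sqrt n\,\Lambda_n$ for this pair. Summing over pairs gives
$$
\sqrt n\,\mathbb E[\Lambda_n\mathbf 1_{B_n'}]\le C_{\delta,K}\sum_{i<k}\int_{B_n'}F_{ik}\,dQ_{ik}.
$$
Each $F_{ik}$ is $Q_{ik}$-integrable, by the bound on $f_{ik}$ and, in the weighted case, by (8). Since $Q_{ik}(B_n')\to0$, the right side tends to zero. Using $H_n\le\log J$, and then letting $\delta\downarrow0$ and $K\uparrow\infty$, proves (17).

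In the weighted case, Proposition 3.1(d), the bound $q_n\le CH_n$, and Cauchy–Schwarz also give
$$
n\,\mathbb E[R_n\mathbf 1_{B_n}]\le C\big(\sqrt n\,\mathbb E[\Lambda_nH_n\mathbf 1_{B_n}]\big)^{1/2}\big(n^{3/2}d_n\big)^{1/2}\to0. \tag{18}
$$

*Step 2: limits under the tie measures.* Let $\mathcal E_n^{ik}$ be the event that $\mu_i$ and $\mu_k$ are the two largest coordinates of $\mu$, with ties broken by index.

Outside $T_{ik}$, there is $Q_{ik}$-almost everywhere a unique best alternative, and it is neither $i$ nor $k$. There, by Theorem 3.4(a), $H_n\to0$ and $\mathcal E_n^{ik}$ eventually fails.

For each parameter value in $T_{ik}$, Theorem 3.4 shows that $\mathcal E_n^{ik}$ eventually holds, $p_i+p_k\to1$, and $nv\to(\sigma_i+\sigma_k)^2$. The proportions $n_i/n$ and $n_k/n$ have positive deterministic limits. By Kolmogorov's maximal inequality, replacing the two counts by their deterministic equivalents changes the centered sample sums by $o(\sqrt n)$ in probability. The central limit theorem and (11) then give $z\Rightarrow\mathcal N(0,1)$.

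Estimate (10) uses only Proposition 2.1(iii) for $\{i,k\}$, so it holds at all late epochs. We obtain
$$
H_n=h(\Phi(z))+o(1),\qquad q_n=\Phi(-|z|)+o(1),\qquad\sqrt v\,\rho_n^{ik}=\phi(z)+o(1). \tag{19}
$$
The first two formulas follow from (10). For the third, write the posterior variance of $\theta_i-\theta_k$ given $\sigma$ as $v\omega$. By Section S.1, $\omega\to1$ in posterior probability and $\mathbb E^n\omega^{-1}$ is bounded. Now use $\sqrt v\,\rho_n^{ik}=\mathbb E^n[\omega^{-1/2}\phi(z/\sqrt\omega)]$.

Along a regular sequence, we also have
$$
R_n/\sqrt v-\Psi(|z|)\to0\quad\text{in }Q_{ik}\text{-measure on }T_{ik}. \tag{20}
$$
To see this, note that (10) gives $\mathbb E^n[\max(\theta_i,\theta_k)-\theta_b]=\sqrt v\,(\Psi(|z|)+o(1))$. By Cauchy–Schwarz and (12), the rest of $R_n$ is at most
$$
2\,\mathbb E^n\big[\max_j|x_j|\,\mathbf 1\{J^*\notin\{i,k\}\}\big]\le C\max_js_j\sqrt{1-p_i-p_k}=o(\sqrt{I_n}).
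$$
It therefore suffices to show that $nI_n$ is tight on $T_{ik}$. By (13),
$$
Q_{ik}(T_{ik},\,nI_n>K)\le Q_{ik}\big(T_{ik},\,\rho_n^{ik}>\sqrt{Kn}\big)+\sqrt{Kn}\,\mathbb P(nI_n>K).
$$
By (19), the upper limit of the first term tends to zero as $K\to\infty$. The second term is at most $CK^{-1/2}$, because $\Lambda_n\ge1$ and so $\mathbb EI_n\le Cd_n$. This proves (20).

*Step 3: entropy and EOC.* Define $X_n=\sqrt nH_n/\rho_n^{ik}$ on $\mathcal E_n^{ik}$. By (13),
$$
\sqrt n\,\mathbb EH_n=\sum_{i<k}\int X_n\mathbf 1_{\mathcal E_n^{ik}}\,dQ_{ik}. \tag{21}
$$
By Step 2, the integrand for $(i,k)$ converges in distribution to
$$
\mathbf 1_{T_{ik}}(\sigma_i+\sigma_k)\frac{h(\Phi(Z))}{\phi(Z)},
$$
where $Z$ is standard normal and independent of the parameters.

Take a regular sequence and any $K_n\to\infty$. The events $B_n=\{X_n>K_n\}$ satisfy the hypothesis of Step 1, because under each $Q_{ik}$ the sequence $X_n$ is tight on $T_{ik}$ and $H_n\to0$ off $T_{ik}$. By (17) and (13), their contribution to (21) tends to zero. Since $K_n$ was arbitrary, the integrands are uniformly integrable along the sequence. Hence $\sqrt n\,\mathbb EH_n\to c_HA_1$ along it.

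The same argument applies to $nR_n/\rho_n^{ik}$, using (18) and (20). The limit in distribution is now $\mathbf 1_{T_{ik}}(\sigma_i+\sigma_k)^2\Psi(|Z|)/\phi(Z)$. Hence $n\,\mathbb ER_n\to A_2/2$ along every sequence that is regular in the weighted case.

Both $\mathbb EH_n$ and $\mathbb ER_n$ are nonincreasing in $n$. Using (16), we get
$$
\limsup_N\sqrt N\,\mathbb EH_N\le\frac{c_HA_1}{\sqrt{1-\varepsilon}},\qquad\limsup_NN\,\mathbb ER_N\le\frac{A_2}{2(1-\varepsilon)}.
$$
Letting $\varepsilon\downarrow0$ and applying (b) proves the limits for entropy and EOC.

*Step 4: PCS.* The sequence $\mathbb Eq_n$ need not be monotone, so we deduce its limit from that of the entropy. Along the full sequence, the integrands in (21) are nonnegative and converge in distribution. We now also know that the sum of their integrals converges to the sum of the integrals of their limits. They are therefore uniformly integrable along the full sequence.

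Since $q_n\le CH_n$, the variables $\sqrt n\,q_n\mathbf 1_{\mathcal E_n^{ik}}/\rho_n^{ik}$ are uniformly integrable too. Equations (13), (14), and (19) give $\sqrt N\,\mathbb Eq_N\to\sqrt{2/\pi}\,A_1$. This completes the proof of the theorem.

**The corollary.** For each criterion in the corollary, apply (b) to policies and rules whose risk is within $N^{-2}$ of the infimum. Together with (a), this shows that the optimal risk has the same leading term as the risk of IG. Hence $V_N^{IG}/V_N^*\to1$. Replacing $N$ by $\lceil(1+\varepsilon)N\rceil$ divides these positive, finite leading terms by $\sqrt{1+\varepsilon}$ or by $1+\varepsilon$, which gives the remaining assertions. ∎
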